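\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ep}{\epsilon}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\eprf}{\hspace*{\fill}$\blacksquare$}
\begin{document}

\begin{center}
{\bf\Large Limit Theorems and the Substitution Principle for Large Dimensional \emph{F}-matrices from Arbitrary Populations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract.} The central limit theorem for linear spectral statistics of the $F$-matrix, and the rule that centralization replaces each sample size $n_i$ by $n_i-1$, are known for populations with independent components. We remove this structural assumption for two populations that agree up to location. Assuming only uniformly integrable fourth moments of one-dimensional projections and a nondegeneracy condition, we find the limiting law of the statistics given the pooled errors, with the centering exact up to $o(1)$. Quadratic forms need not concentrate, and the Wachter law need not hold. The limit is in general a sum of normal and weighted chi-square variables. The $n_i-1$ rule becomes a special case of an explicit correction, and all parameters can be computed from the residuals. We also give a corrected residual permutation test whose size is asymptotically exact uniformly over all populations, with no moment condition.
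\end{quotation}

\section{Introduction}

Let $Z_1,\dots,Z_n$ be exchangeable random vectors in $\mathbb R^p$, and let $n=n_1+n_2$. We observe two samples
\[
X_i=\mu_x+Z_i\quad(i\le n_1),\qquad Y_j=\mu_y+Z_{n_1+j}\quad(j\le n_2),
\]
where the locations $\mu_x,\mu_y$ are unknown. Let ${\bf S}_x,{\bf S}_y$ be their centralized sample covariance matrices, and put
\begin{equation}
{\bf F}={\bf S}_x{\bf S}_y^{-1},\qquad W_1=(n_1-1){\bf S}_x,\qquad W=W_1+(n_2-1){\bf S}_y,\qquad {\bf B}=W_1W^{-1}.
\end{equation}
An eigenvalue $\lambda$ of ${\bf F}$ corresponds to the eigenvalue $(n_1-1)\lambda/((n_1-1)\lambda+n_2-1)\in[0,1]$ of ${\bf B}$. The linear spectral statistics (LSS) of ${\bf F}$ can therefore be written as
\[
L(f)=\tr f({\bf B}).
\]
We set $L(f)=0$ if $W$ is singular.

Building on Bai and Silverstein (2004), Zheng (2012) proved a central limit theorem (CLT) for these statistics when the means are known. Pan (2014) computed the effect of centralizing a sample covariance matrix. Zheng and Bai (2013) and Zheng, Bai and Yao (2015) showed that this effect, for ${\bf F}$ as well, amounts to substituting $n_i-1$ for $n_i$. Zheng, Bai and Yao (2017) treated unequal covariance matrices. In all these papers an observation is a linear image of a vector with independent components.

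For a single covariance matrix, dependent coordinates have been studied by Hu, Li, Liu and Zhou (2019), Li and Yao (2018) and Yin and Zhou (2026), among others. We know of no corresponding theorem for ${\bf F}$ under a general population. The difficulty goes beyond identifying a variance: for a multivariate $t$ population, even the limiting spectral distribution differs from the Wachter law.

Our starting point is that, given the pooled errors, ${\bf B}$ is essentially a random principal submatrix of a fixed projection. For such submatrices, the Wachter limit was observed by Haikin, Zamir and Gavish (2017) and proved under general conditions by Kunisky (2023). We need their fluctuations, for projections with arbitrary diagonal entries. We obtain them from an exact factorization of the characteristic polynomial. The same approach shows how to repair the residual permutation method, studied in fixed dimension by Zhu, Ng and Jing (2002), so that it is valid for every population.

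Several tools are borrowed. Equation (\ref{fp}) is the coherent potential equation of Soven (1967), an instance of operator-valued subordination. Its solution by holomorphic contraction follows Helton, Rashidi Far and Speicher (2007). Cycle expansions of the kind used below appear in Aizenman, Lebowitz and Ruelle (1987) and, for characteristic polynomials, in Bordenave, Chafa\"\i\ and Garc\'\i a-Zelada (2022). The moment argument is in the spirit of de Jong (1990). For comparisons between sampling with a fixed total and independent sampling, see Filmus and Mossel (2019).

The results have two limits. They concern the hypothesis that the populations agree up to location. Also, $f$ must be analytic near all of $[0,1]$, so the likelihood ratio statistic is covered only with a ridge.

Section 2 contains the two theorems and proves the second. Theorem \ref{t1} is proved in Section 3, using lemmas collected in Section 4.

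\section{Main Results}

List the observations in a uniformly random order, again writing $Z_1,\dots,Z_n$ for their errors. Let $\xi_i=1$ if the $i$th comes from the first sample, and $\xi_i=0$ otherwise. Then $\xi$ is uniform subject to $\sum\xi_i=n_1$, and it is independent of the errors. Put
\[
\alpha=n_1/n,\qquad \sigma^2=\alpha(1-\alpha),\qquad y=(p+1)/n,\qquad \ep_i=(\xi_i-\alpha)/\sigma .
\]
A prime denotes transposition. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the entrywise $\ell^q$ norm, and $D_w$ for the diagonal matrix with diagonal $w$.

Let the columns of $U$ be an orthonormal basis of the column space of the $n\times(p+1)$ matrix with rows $(1,Z_i')$. For $w\in\mathbb C^n$ define
\[
\cG(w)=U(U'D_wU)^{-1}U'.
\]
For $z\notin[0,1]$ let $\omega=\omega(z)$ solve
\begin{equation}\label{fp}
\omega_i=\alpha-z-\frac{\sigma^2g_i}{1+(1-\alpha-z-\omega_i)g_i},\qquad G=\cG(\omega),\quad g_i=G_{ii}.
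\end{equation}
We mean the solution obtained by iterating from $\omega_i=\alpha-z$; see Lemma \ref{lfp}. Set
\[
a_i(x)=1+(x-z-\omega_i)g_i,\qquad \tau_i=\frac{\sigma}{a_i(0)a_i(1)},
\]
and
\begin{align*}
\Phi&=\log\det(U'D_\omega U)+\sum_i\{\alpha\log a_i(1)+(1-\alpha)\log a_i(0)\},\\
\kappa&=1-\alpha-z+z(1-z)\,\one'G\one/n,\\
K_{ij}(z_1,z_2)&=\tau_i(z_1)\tau_j(z_2)G_{ij}(z_1)G_{ij}(z_2)1_{\{i\ne j\}},\qquad K=K(z,z),\\
\Sigma(z_1,z_2)&=2\sum_{k\ge3}k^{-1}\tr K(z_1,z_2)^k .
\end{align*}

Fix an ellipse $\cC$ with foci $0$ and $1$. Let $f$ be real on the real axis and analytic on and inside $\cC$. Write $\langle f,h\rangle=(2\pi i)^{-1}\oint_{\cC}f\,dh$; branches of logarithms do not affect this integral. With $P=I-\one\one'/n$, define
\begin{align*}
\mu&=\big\langle f,\ \Phi+\log\kappa-\tfrac12\log\det(I-K)-\tfrac12\Sigma(z,z)\big\rangle,\\
b&=\sigma P\big(\langle f,\log a_i(1)-\log a_i(0)\rangle\big)_{i\le n},\qquad
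A=-\tfrac12\langle f,K(I-K)^{-1}\rangle .
\end{align*}
Let $v$ be the result of applying $\langle f,\cdot\rangle$ to both variables of $\Sigma$, and let $d=1+\|b\|_2$. The sign $\approx$ means that the L\'evy--Prokhorov distance between the conditional laws, given the errors, tends to zero in probability.

\begin{thm}\label{t1}
Assume that, for some $c>0$,

(a) $c\le\alpha\le1-c$ and $y\le1-c$;

(b) $Z_i=\Gamma\zeta_i$, where $\Gamma$ is nonsingular, the $\zeta_i$ are i.i.d., and the variables $|u'\zeta_1|^4$ are uniformly integrable over all unit vectors $u$ and all $n$;

(c) with probability tending to one, $\sum_{j\ne i}\tilde\zeta_j\tilde\zeta_j'\ge cnI$ for every $i$, where $\tilde\zeta_j=(1,\zeta_j')'$.

Then $\|A\|_2$, $\tr A$ and $v$ are $O_P(1)$, and the following hold as $n\to\infty$.

(i) We have
\begin{equation}\label{main}
L(f)=\mu+b'\ep+\ep'A\ep+N_f,\qquad
\Big(\frac{b'\ep}{d},\ \ep'A\ep,\ N_f\Big)\approx\Big(\frac{b'\ep}{d},\ \ep'A\ep,\ \sqrt{v_+}\,\gamma\Big),
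\end{equation}
where $\gamma$ is an independent standard normal variable.

(ii) If $\|b\|_\infty/d\to0$ in probability, then on the right of $\approx$ the vector $\ep$ may be replaced by an $N(0,P)$ vector. If also $\|PAP\|/d\to0$ in probability, then
\[
\frac{L(f)-\mu-\tr PAP}{d}\approx N\Big(0,\frac{\|b\|_2^2+2\|PAP\|_2^2+v_+}{d^2}\Big).
\]
\end{thm}

Condition (c) excludes degenerate samples. For centered isotropic $\zeta_i$ it follows from (b) when $p/n$ is small enough (Oliveira, 2016). Conditions (b) and (c) are used only to obtain (\ref{deloc}) below, so the theorem holds for any exchangeable errors satisfying (\ref{deloc}).

\begin{rem}\rm
Suppose that all diagonal entries of $UU'$ are equal. Then $\omega_i$ and $a_i$ do not depend on $i$, and $G=UU'/\omega_1$. Equation (\ref{fp}) gives
\[
\kappa=\frac{\sigma^2(1-y)}{\omega_1a_1(0)a_1(1)} .
\]
So $\log\kappa$ removes from $\Phi$ the constant coordinate and one observation of each sample. This is the substitution principle of Zheng and Bai (2013). For a general population, $\log\kappa$ takes its place.
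\end{rem}

\begin{rem}\label{r2}\rm
If $n_1=n_2$ and $f(x)=f(1-x)$, the symmetry $\omega(1-z)=-\omega(z)$ gives $b=0$. Then $L(f)-\mu=O_P(1)$ for every population in the theorem. The limit need not be normal. For $f=(x-\frac12)^2$ one has $v=0$ and $A_{ij}=\sigma^2(UU')_{ij}^21_{\{i\ne j\}}$. If the population is an equal mixture of standard normal laws on two complementary subspaces of dimension $p/2$, the contrast between the components gives $PAP$ an eigenvalue near $\sigma^2y(1-y)$. This produces a chi-square term.
\end{rem}

The errors are not observed. A hat will mean that a quantity is computed from the pooled residuals $X_i-\bar X$, $Y_j-\bar Y$ instead. Define
\[
\psi(w)=(1-y)^2+\frac1n\sum_i\cG_{ii}(w)\cdot\frac1n\sum_iw_i\big(1-w_i\cG_{ii}(w)\big).
\]
For the permutation test, split the pooled residuals at random into groups of sizes $n_1,n_2$. Compute ${\bf B}^*$ from these groups as ${\bf B}$ was computed from the samples, centralizing each group again. With $m=n^{-1}\tr({\bf B}^*-zI)^{-1}$, put
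\begin{equation}\label{corr}
L^*=\tr f({\bf B}^*)-\Big\langle f,\ \log\big\{(1-y)^2+m\,[\alpha-z-(1-2z)y-z(1-z)m]\big\}\Big\rangle .
\end{equation}
Set $L^*=0$ if this is undefined.

\begin{thm}\label{t2}
(i) Under the assumptions of Theorem \ref{t1}, each of
\[
\hat\mu-\langle f,\log\hat\psi(\hat\omega)\rangle-\mu,\qquad \|\hat b-b\|_2,\qquad\|\hat A-A\|_2,\qquad\tr(\hat A-A),\qquad\hat v-v
\]
is $O_P(n^{-1/4})$.

(ii) Assume only (a), and that the errors are exchangeable and almost surely not all in one affine hyperplane. Let $L_0=L(f)$, and let $L_1,\dots,L_M$ be the values of $L^*$ for $M$ independent splits. Let $u_0,\dots,u_M$ be independent and uniform on $[0,1]$. Then the rank of $L_0+n^{-1/4}u_0$ among the numbers $L_j+n^{-1/4}u_j$ is within total variation distance $CMn^{-1/4}$ of the uniform law. The constant $C$ depends only on $c$, $f$ and $\cC$.
\end{thm}

\begin{rem}\rm
For $f=(x-\frac12)^2$, expansion at $z=\infty$ gives
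\[
\langle f,\log\psi(\omega)\rangle=-\frac{2\sigma^2}{n(1-y)}\sum_i\big((UU')_{ii}-y\big)^2 .
\]
This is negligible for normal data. When the leverages $(UU')_{ii}$ do not concentrate, it has the same order as the fluctuations in Remark \ref{r2}, so it cannot be omitted.
\end{rem}

\noindent{\bf Proof of Theorem \ref{t2}.} Condition on the errors, and put $e_0=\one/\sqrt n$ and $e=\ep/\sqrt n$. The residuals and $\one$ span the column space of $\tilde U=(I-ee')U$. By Lemma \ref{lslice}, $\tilde U'\tilde U\ge cI/2$ outside an event of probability $O(1/n)$, which we discard.

Let $w\in\cK^n$ be independent of $\xi$, with $\cK$ as in Lemma \ref{lfp}, and write $\cG=\cG(w)$. The matrices $\tilde U'D_w\tilde U$ and $U'D_wU$ have bounded inverses, and their difference has rank at most two. The determinant lemma gives
\begin{equation}\label{ratio}
\frac{\det\tilde U'D_w\tilde U}{\det U'D_wU}
=(1-e'\cG D_we)^2+e'\cG e\cdot e'(D_w-D_w\cG D_w)e=\psi(w)+O_{L^2}(n^{-1/2}).
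\end{equation}
The last step uses Lemma \ref{lslice} and $\tr\cG D_w=p+1$. The ratio and its reciprocal are bounded. By the resolvent identity,
\begin{equation}\label{wood}
\hat\cG(w)-\cG(w)=\sum_{k,l=1}^3c_{kl}v_kv_l',\qquad (v_1,v_2,v_3)=(e,\ \cG e,\ \cG D_we),\qquad |c_{kl}|\le C.
\end{equation}
Each coordinate of $v_k$, and each $e_0'v_k$, is $O(n^{-1/2})$ in every $L^q$. Below, $w$ is analytic in $z$, so Cauchy's formula makes all these bounds uniform near $\cC$.

Step 1. Take $w=\omega$. By (\ref{wood}) with $q=10$, we have $\|\hat\cG(\omega)-G\|_\infty=O_P(n^{-4/5})$. Lemma \ref{lfp} then shows that $\|\hat\omega-\omega\|_\infty$, $\|\hat G-G\|_\infty$ and $\hat\kappa-\kappa$ have the same order. Since $\|G\|_2,\|\hat G\|_2\le C\sqrt n$, both $\|\hat b-b\|_2$ and $\|\hat K(z_1,z_2)-K(z_1,z_2)\|_2$ are $O_P(n^{-3/10})$. By Lemma \ref{lfp}(iv) and (\ref{deloc}), this handles all terms involving $K$. Section 3 shows that $\kappa$ is bounded away from zero, so only $\Phi$ remains.

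Regard $\Phi$ as a function of free weights $w$, with $g_i=\cG_{ii}(w)$. At $w=\omega$, Lemma \ref{lfp}(iii) shows that the derivative of the $i$th summand in $g_i$ is $\E t_i=0$. Its explicit derivative in $w_i$ is $-g_i$, which cancels that of the log-determinant. Hence $\omega$ is a stationary point of $\Phi$, and likewise $\hat\omega$ of $\hat\Phi$. Thus $\hat\Phi(\hat\omega)-\hat\Phi(\omega)=O_P(n\cdot n^{-8/5})$. Replacing $\hat\cG_{ii}(\omega)$ by $g_i$ in the summands causes an error of the same order. Now (\ref{ratio}) gives
\[
\langle f,\hat\Phi-\Phi\rangle=\langle f,\log\psi(\omega)\rangle+O_P(n^{-1/2}).
\]
As $\hat\psi(\hat\omega)-\psi(\omega)=O_P(n^{-4/5})$, part (i) follows.

Step 2. Let $\xi^*$ label a random split, and take $w_i=\xi_i^*-z$. Let ${\bf B}^\circ$ be computed from the errors with these labels. Apply Lemma \ref{lcen} to ${\bf B}^\circ$ and ${\bf B}^*$. By (\ref{wood}), their factors $\kappa_{\xi^*}$ differ by $O_{L^2}(1/n)$. Outside an event of probability $O(n^{-1/2})$ we therefore have, near $\cC$,
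\[
\frac{\det({\bf B}^*-zI)}{\det({\bf B}^\circ-zI)}={\rm const}\cdot\big(\psi(w)+O(\Delta)\big),\qquad |\psi(w)|\ge1/C,
\]
where $\Delta$ is small and $\E\Delta\le Cn^{-1/2}$. In particular, $m=n^{-1}\tr\cG(w)+O(1/n)$. Since $w_i^2=(1-2z)w_i+z(1-z)$, the expression in braces in (\ref{corr}) is $\psi(w)+O(1/n)$. Consequently
\[
\E\min\{1,|L^*-\tr f({\bf B}^\circ)|\}\le Cn^{-1/2}.
\]
The variable $L_0$ and the $M$ values of $\tr f({\bf B}^\circ)$ are exchangeable, so after adding the $n^{-1/4}u_j$ the rank among them is exactly uniform. Shifting $n^{-1/4}u_j$ by $h$ changes its law by at most $\min\{1,n^{1/4}|h|\}$ in total variation. This proves (ii). \eprf

\section{The Proof of Theorem \ref{t1}}

Let $G^\circ$ be $G$ with its diagonal set to zero. By Lemma \ref{ldel} and a subsequence argument, it suffices to treat a deterministic sequence $U$ such that, uniformly on $\cC$,
\begin{equation}\label{deloc}
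\|G^\circ\|_4=O(1),\qquad \|G^\circ\|_\infty\to0,\qquad\|Ge_0\|_\infty\to0 .
\end{equation}
By the maximum principle these bounds also hold outside $\cC$. They give $\|K(z_1,z_2)\|_2=O(1)$, and $\tr K=0$. Lemma \ref{lfp}(iv) now bounds $\|A\|_2$, $\tr A$ and $v$.

Let $t_i=\tau_i\ep_i$. The determinant lemma and Lemma \ref{lfp}(iii) give the exact factorization
\begin{equation}\label{fact}
\det(U'D_{\xi-z}U)=\det(U'D_\omega U)\,\prod_ia_i(\xi_i)\,\det(I+D_tG^\circ).
\end{equation}
Let $R(z)=\log\det(I+D_tG^\circ)$, with the branch vanishing at infinity. Put
\[
N(z)=R(z)+\tfrac12\log\det(I-K)+\tfrac12\ep'K(I-K)^{-1}\ep+\tfrac12\Sigma(z,z).
\]
Since $\log a_i(\xi_i)$ is affine in $\ep_i$, (\ref{fact}) and Lemma \ref{lcen} yield
\[
L(f)=\mu+b'\ep+\ep'A\ep+\langle f,N\rangle+\langle f,\log(\kappa_\xi/\kappa)\rangle .
\]

\noindent{\bf The centralization term.} With $u=Ge_0$, the resolvent identity gives
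\[
e_0'\big(G-\cG(\xi-z)\big)e_0=u'(I+D_tG^\circ)^{-1}D_tu .
\]
For large $|z|$ we have $\|D_tG^\circ\|\le1/2$, and each term of the Neumann series tends to zero in probability by Lemma \ref{lmom}(iv). The left side is bounded on compact subsets of $\mathbb C\setminus[0,1]$. By Vitali's theorem, $\kappa_\xi-\kappa\to0$ in probability, locally uniformly. Lemma \ref{lcen} then shows that the nonrandom function $\kappa$ is bounded away from zero near $\cC$. Hence $\langle f,\log(\kappa_\xi/\kappa)\rangle=o_P(1)$.

\medskip\noindent{\bf Polynomials.} Let $h$ be a real polynomial of degree $l$. Then $\langle h,\cdot\rangle$ annihilates functions that are analytic off $[0,1]$ and $O(z^{-l-1})$ at infinity. Since $D_tG^\circ=O(1/z)$, only the orders $\lambda^k$ with $k\le l$ in Lemma \ref{lmom}(iii) contribute. Taking formal logarithms there, we get
\[
\langle h,N\rangle=\sum_{k=3}^l\frac{(-1)^{k-1}}k\langle h,C_k\rangle+o_P(1),
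\]
where $C_k$ is defined in (\ref{cyc}).

By Lemmas \ref{lcyc} and \ref{lmom}(i), this sum has asymptotically the moments of a centered normal variable, with variance obtained by applying $\langle h,\cdot\rangle$ twice to $\Sigma$. Its joint moments with $b'\ep/d$ and $\ep'A\ep$ factorize. Here the diagonal of $A$ contributes only $\tr A+o(1)$, by (\ref{rows}). By Lemma \ref{lslice}, all subsequential limits of these variables have $L^q$ norms $O(q)$, so they are determined by their moments. This proves the approximation in (\ref{main}) with $\langle h,N\rangle$ and its variance in place of $N_f$ and $v$.

\medskip\noindent{\bf General test functions.} Lemmas \ref{lslice} and \ref{ltight} give $\sup_{\cC}\E|N(z)|\le C$. Therefore
\[
\E|\langle f-h,N\rangle|\le C\sup_{\cC}\Big|\frac{d}{dz}(f-h)\Big| .
\]
The variance is continuous in the same seminorm, because $\Sigma$ is bounded. Approximating $f$ by polynomials proves (i).

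Lemma \ref{lmom}(ii) gives the first assertion of (ii). The second follows by diagonalizing $PAP$ in the resulting Gaussian expression. \eprf

\section{Technical Lemmas}

Throughout, (a) is assumed and $z$ ranges over a compact subset of $\mathbb C\setminus[0,1]$. Constants are uniform in $z$ and $n$. They are also uniform in $U$, except in Lemmas \ref{lcyc} and \ref{lmom}, where (\ref{deloc}) is assumed.

\begin{lem}\label{lfp}
There is a compact convex set $\cK=\cK(z)$ containing $-z$ and $1-z$ with the following properties.

(i) For $w,\tilde w\in\cK^n$, we have $\|\cG(w)\|\le C$ and $\|\cG(w)-\cG(\tilde w)\|\le C\|w-\tilde w\|_\infty$. For $x\in\cK$, the number $1+(x-w_i)\cG_{ii}(w)$ stays in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$.

(ii) The map $F$ defined by the right side of (\ref{fp}) has a unique fixed point $\omega\in\cK^n$, which is analytic in $z$. For $w\in\cK^n$, $\|w-\omega\|_\infty\le C\|F(w)-w\|_\infty$. At infinity, $\omega_i=\alpha-z+O(1/z)$ and $G=O(1/z)$.

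(iii) $t_i:=(\xi_i-z-\omega_i)/a_i(\xi_i)=\tau_i\ep_i$.

(iv) $\|K(z_1,z_2)^k\|\le C\theta^k$ for some $\theta<1$.
\end{lem}

\proof Let $c_0={\rm dist}(z,[0,1])$. Choose $\phi$ such that $\ell(x)=\Re(e^{-i\phi}x)\ge c_0$ at $x=-z$ and $x=1-z$. Let $\cK=\{x:\ell(x)\ge c_0,\ |x|\le C_0\}$ with $C_0$ large. Then $\|(U'D_wU)^{-1}\|\le1/c_0$ on $\cK^n$, which gives the norm bounds in (i).

Suppose that all $\ell(w_j)>0$. No row of $U$ vanishes, so the identity $\overline{\cG_{ii}}=\sum_jw_j|\cG_{ij}|^2$ shows that $\cG_{ii}\ne0$ and that
\[
\rho_i(w):=1/\cG_{ii}-w_i\quad\mbox{satisfies}\quad\ell(\rho_i)\ge0 .
\]
Moreover, $\rho_i$ does not depend on $w_i$. Since $1+(x-w_i)\cG_{ii}=(\rho_i+x)/(\rho_i+w_i)$, part (i) follows.

We have $F_i=\varphi(\rho_i)$, where
\[
\varphi(\rho)=\alpha-z-\frac{\sigma^2}{\rho+1-\alpha-z}
=\Big(\frac{\alpha}{\rho+1-z}+\frac{1-\alpha}{\rho-z}\Big)^{-1}-\rho .
\]
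On $\{\ell\ge0\}$ the first expression is bounded. The second shows that $\ell(\varphi)\ge c_0$, because inversion maps the half-plane $\{\ell\ge\ell(\rho)+c_0\}$ to a disc, which is convex. So $F$ maps $\{\ell>0\}^n$ holomorphically into $\cK^n$.

Map the half-plane onto the unit disc, so that $\cK$ lies inside a concentric disc of radius $\theta<1$. The Schwarz--Pick lemma, applied to $F_i/\theta$ in these coordinates, shows that $F$ contracts the maximum of the coordinate hyperbolic distances by the factor $\theta$. This proves (ii); the behaviour at infinity follows from the first formula for $\varphi$.

The second formula says that $\E\,a_i(\xi_i)^{-1}=1$, that is, $\E t_i=0$. The two values of $t_i$ differ by $1/(a_i(0)a_i(1))$, which gives (iii). We also get $a_i(0)a_i(1)=a_i(1-\alpha)$.

Hence the Jacobian of $F$ at $\omega$ has entries $\tau_i^2(G^\circ_{ij})^2$. The infinitesimal form of the contraction reads
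\[
\sum_j|\tau_iG_{ij}^\circ|^2\ell(\omega_j)\le\theta\ell(\omega_i).
\]
So the symmetric matrix $(|K_{ij}|)$ has norm at most $\theta$. Up to a bounded diagonal similarity, $|K_{ij}(z_1,z_2)|$ equals $|K_{ij}(z_1,z_1)K_{ij}(z_2,z_2)|^{1/2}$. The Cauchy--Schwarz inequality now gives (iv). \eprf

\medskip
Let $\E_0$ denote expectation for independent Bernoulli$(\alpha)$ labels. Let $h_j$ be the orthonormal polynomials of $T=n^{-1/2}\sum\ep_i$ under $\E_0$. They converge to the normalized Hermite polynomials.

\begin{lem}\label{lslice}
For a polynomial $Q(\ep)$ of degree at most $k\le n$,
\begin{equation}\label{slice}
\E Q=\sum_{j\le k}h_j(0)\,\E_0[Qh_j(T)] .
\end{equation}
Consequently, for each $q\ge2$ and all large $n$, every vector $u$ and matrix $J$ satisfy
\[
(\E|u'\ep|^q)^{1/q}\le C\sqrt q\,\|u\|_2,\qquad (\E|\ep'J\ep-\tr J|^q)^{1/q}\le Cq\|J\|_2 .
\]
\end{lem}

\proof The function $\E_0(Q\mid T)$ is a polynomial of degree at most $k$ in $T$, as one checks on products of distinct $\xi_i$. Its value at $0$ is $\E Q$. This is (\ref{slice}). The normalized Hermite polynomials are at most $1$ in modulus at $0$, so $|\E Q|\le2\sqrt{k+1}\,(\E_0|Q|^2)^{1/2}$ for large $n$. Now use the Khintchine and Hanson--Wright inequalities for independent bounded variables. \eprf

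\begin{lem}\label{lcen}
Let $\kappa_\xi=1-\alpha-z+z(1-z)e_0'\cG(\xi-z)e_0$. Up to a nonzero factor free of $z$,
\[
\det(W_1-zW)=\kappa_\xi\det(U'D_{\xi-z}U).
\]
With probability $1-O(1/n)$, $W$ is nonsingular and $1/C\le|\kappa_\xi|\le C$.
\end{lem}

\proof Take $U=(e_0,U_0)$. After an affine change of coordinates, the errors are the rows of $U_0$. Put $J=U_0'D_\xi U_0-zI$ and $u=U_0'\xi/\sqrt n$. Then
\[
W=I-\frac{uu'}{\sigma^2},\qquad W_1-zW=J-\frac{1-\alpha-z}{\sigma^2}uu',\qquad
U'D_{\xi-z}U=\begin{pmatrix}\alpha-z&u'\\u&J\end{pmatrix}.
\]
Let $\beta=e_0'\cG(\xi-z)e_0=(\alpha-z-u'J^{-1}u)^{-1}$. Then $\det J=\beta\det(U'D_{\xi-z}U)$. The determinant lemma gives the stated identity, with the factor $\sigma^{-2}$.

By Lemma \ref{lslice}, $\|u\|_2^2/\sigma^2=p/n+O_{L^2}(n^{-1/2})$. So $W\ge cI/2$ with probability $1-O(1/n)$. On this event $J$ and $W_1-zW$ are bounded, have bounded inverses, and differ by rank one. Hence the ratio of their determinants is bounded above and below. So is $\beta$. \eprf

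\begin{lem}\label{ldel}
Under (b) and (c), the bounds (\ref{deloc}) hold in probability.
\end{lem}

\proof Let $E_i$ be the event in (c) for the index $i$. On $E_i$, let $w_j$, $j\ne i$, solve (\ref{fp}) for the sample without $Z_i$, with the same $\alpha$. Put
\[
J=\Big(\sum_{j\ne i}w_j\tilde\zeta_j\tilde\zeta_j'\Big)^{-1},\qquad q_{ij}=\tilde\zeta_i'J\tilde\zeta_j,\qquad q_i=\max_{j\ne i}|q_{ij}|,
\]
and set $J=0$ off $E_i$. Then $J$ is independent of $\zeta_i$, $\|J\|\le C/n$, and $\|J\sum_{j\ne i}\tilde\zeta_j\|_2\le C$.

By (b) and convexity, the variables $\|\tilde\zeta_j\|_2^4/n^2$ are uniformly integrable. Conditioning on all observations except the $i$th, we see that the variables $n^2|q_{ij}|^4$, $i\ne j$, are uniformly integrable too. We also get $\E|\sum_{j\ne i}q_{ij}|^4\le C$. Hence
\begin{equation}\label{qq}
\E\sum_{i\ne j}|q_{ij}|^4=O(1),\qquad \E\max_iq_i^4\to0,\qquad \E\max_i\Big|n^{-1/2}\sum_{j\ne i}q_{ij}\Big|^4\to0 .
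\end{equation}

Complete $w$ by setting $w_i=\varphi(\rho_i(w))$. Restoring the $i$th observation gives $\cG_{ij}(w)=(1-w_i\cG_{ii}(w))q_{ij}$, and changes the other diagonal entries by $O(q_i^2)$. So $\|F(w)-w\|_\infty\le Cq_i^2$. By Lemma \ref{lfp}, $\|G-\cG(w)\|\le C\min(q_i^2,1)\le Cq_i$. On $\bigcap E_i$ we obtain
\[
\sum_{j\ne i}|G_{ij}|^4\le C\sum_{j\ne i}|q_{ij}|^4,\qquad
\max_{j\ne i}|G_{ij}|+|(Ge_0)_i|\le Cq_i+\frac{C}{\sqrt n}\Big(1+\Big|\sum_{j\ne i}q_{ij}\Big|\Big).
\]
Apply these bounds and (\ref{qq}) on a smaller ellipse. Cauchy's formula then gives uniformity on $\cC$. \eprf

\begin{lem}\label{ltight}
For every $U$, $\ \E|R(z)|\le C(1+\|G^\circ\|_4^4)$.
\end{lem}

\proof Give each index an independent uniform time in $[0,1]$. At that time, reveal $\xi_i$ and change $w_i$ from $\omega_i$ to $\xi_i-z$. At time $s$, let $\cH$ be the set of hidden indices, $r=|\cH|$ and $\cG=\cG(w)$. For $i\in\cH$ put $\delta_i=\cG_{ii}-g_i$.

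Let $\eta$ be the average of $\ep$ over $\cH$, and $\eta=0$ if $r=0$. Given the past, each hidden $\ep_k$ has mean $\eta$. The hypergeometric moments give $\E r\eta^2\le1$ and $\E r\eta^4\le C\min(x,1/x)$, where $x=n(1-s)$. Hence
\[
\chi(s)=(1-s)^{-1}(\E r\eta^4)^{1/4}\quad\mbox{satisfies}\quad\int_0^1\chi\le C .
\]

Revealing $k$ changes $\cG_{ij}$ by $-\tilde t_k\cG_{ik}\cG_{kj}$, where $\tilde t_k=t_k/(1+t_k\delta_k)$. By Lemma \ref{lfp}, $\tilde t_k$ is bounded and has conditional mean $\bar t_k=O(|\delta_k|+|\eta|)$. Also, row $k$ is multiplied by a factor whose modulus is bounded above and below. Define
\[
V_1(s)=\sum_i\E\big(|\delta_i|^2\mid i\in\cH\big),\qquad V_2(s)=\E\sum_{i\ne j}|\cG_{ij}|^4 .
\]
The derivative of each expectation is the sum over $k$ of the mean change caused by revealing $k$, given $k\in\cH$. In $V_1$ the term $k=i$ is absent.

Consider $V_2$. The matrix $(|\cG_{ij}|^2)$ has bounded row sums and hence bounded norm. So the terms of order at least two in $\tilde t_k$ total $O(\sum_{i\ne k}|\cG_{ik}|^4)$, and they contribute $O(V_2)$. The first-order terms contribute at most
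\[
\frac{C}{1-s}\,\E\Big[\Big(\sum_{i\ne j}|\cG_{ij}|^4\Big)^{3/4}\|\cG D_{\bar t1_{\cH}}\cG\|_4\Big].
\]
The entrywise $\ell^4$ norm is at most the Schatten $4$-norm, so the last factor is at most $C\|\bar t1_{\cH}\|_4$. Since $\E\sum_{\cH}|\delta_k|^4\le C(1-s)V_1$, H\"older's inequality gives
\[
\dot V_2\le CV_2+CV_2^{3/4}\big\{(1-s)^{-3/4}V_1^{1/4}+\chi(s)\big\}.
\]

For $V_1$, symmetry in $i$ and $k$ gives
\[
\dot V_1\le C\sum_{i\ne k}\E\Big(\big\{|\delta_i|^2+|\cG_{ik}|^2+|\delta_i\eta|\big\}|\cG_{ik}|^2\ \Big|\ i,k\in\cH\Big).
\]
Revealing $k$ changes $\delta_i$ by $O(|\cG_{ik}|^2)$ and changes $|\cG_{ik}|$ by a bounded factor. So the condition $k\in\cH$ may be dropped from the first two terms, which therefore total $O(V_1+V_2)$. For the third, use Cauchy--Schwarz and $\sum_{i,k\in\cH}|\cG_{ik}|^2\le Cr$. It is at most $C(1-s)^{-1}(V_1+V_2)^{1/2}$.

We have $V_1(0)=0$ and $V_2(0)=\|G^\circ\|_4^4$. Gronwall's inequality for $(1+V_1+V_2)^{1/2}$ yields
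\begin{equation}\label{gron}
V_1(s)\le C(1+\|G^\circ\|_4^4)\log^2\frac{e}{1-s}.
\end{equation}

Finally, evaluate each $\delta_k$ just before $k$ is revealed. By (\ref{fact}) and Lemma \ref{lfp}(i),
\[
R=\sum_k\log(1+t_k\delta_k)=\sum_k\tau_k\ep_k\delta_k+O\Big(\sum_k|\delta_k|^2\Big),\qquad \E\sum_k|\delta_k|^2=\int_0^1V_1 .
\]
The martingale part of $\sum\tau_k\ep_k\delta_k$ has second moment at most $C\int V_1$. Its compensator has mean modulus at most $C\int(1-s)^{-1/2}V_1^{1/2}ds$. The lemma follows from (\ref{gron}). \eprf

\medskip
In the remaining lemmas assume (\ref{deloc}), with $z$ on or outside $\cC$. For $k\ge2$ define
\begin{equation}\label{cyc}
C_k(z)=\sum_{i_1,\dots,i_k\ {\rm distinct}}t_{i_1}G_{i_1i_2}t_{i_2}G_{i_2i_3}\cdots t_{i_k}G_{i_ki_1}.
\end{equation}
In particular $C_2=\ep'K\ep$. A \emph{flattening} of an array is the matrix obtained by dividing its indices into two nonempty groups.

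\begin{lem}\label{lcyc}
For $k\ge3$, the coefficient array of $C_k$ has bounded $\ell^2$ norm, and all its flattenings have operator norm $o(1)$. Moreover,
\[
\E_0C_k(z_1)C_k(z_2)=2k\,\tr K(z_1,z_2)^k+o(1).
\]
\end{lem}

\proof The bounded factors $\tau_i$ play no role in the estimates. Let $\Lambda_{ij}=|G_{ij}^\circ(z_1)|^2+|G_{ij}^\circ(z_2)|^2$. This matrix has bounded row sums, bounded $\ell^2$ norm, and entries $o(1)$. For a connected multigraph, sum the product of $\Lambda$ along its edges over all labellings of the vertices. Then
\begin{equation}\label{graph}
\mbox{the sum is $O(1)$ if edges and vertices are equal in number, and $o(1)$ if there are more edges.}
\end{equation}
To see this, delete surplus edges, sum out the leaves, and use $\tr\Lambda^l\le\|\Lambda\|^{l-2}\|\Lambda\|_2^2$. This proves the $\ell^2$ bound.

Test a flattening against unit arrays $u,\tilde u$. Imposing $i_a\ne i_b$ increases the operator norm by a factor at most two, so we may drop distinctness and use $G^\circ$ on each edge.

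Suppose first that two adjacent vertices are in the same group. In each maximal arc of at least two vertices of one group, sum out the interior vertices and absorb the edges of the arc into $u$ or $\tilde u$. By Cauchy--Schwarz this multiplies the norm of that array by $o(1)$, since the entries of each power of $\Lambda$ are $o(1)$. The remaining edges join the two groups and cover all remaining vertices. They form a submatrix of a tensor power of $G^\circ$, which has bounded norm.

Otherwise $k\ge4$ and the groups alternate. Say $u$ carries the odd vertices. Sum over $i_1,i_2$ using $\|G^\circ\|\le C$. This leaves the factors
\[
\Big(\sum_{i_1}|u|^2\Lambda_{i_ki_1}\Big)^{1/2}\quad\mbox{and}\quad\Big(\sum_{i_2}|\tilde u|^2\Lambda_{i_2i_3}\Big)^{1/2}.
\]
For $4\le l<k$, attach the edge $(l-1,l)$ to the first factor if $l$ is even, and to the second if $l$ is odd. Cauchy--Schwarz bounds the resulting sum by a constant. The unused edge $(k-1,k)$ supplies a factor $o(1)$.

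The covariance is a sum over the $k!$ identifications of the vertices of two cycles. The $2k$ dihedral ones give the main term, since repeated indices contribute $o(1)$ by (\ref{graph}). In any other identification, some edge $\{a,b\}$ of the first cycle is absent from the second. Sum over $i_a,i_b$ using the operator norm on that edge, and apply Cauchy--Schwarz in the other indices. The bound is the square root of a product of two graph sums.

The first graph is the first cycle with $b$ deleted, together with the two edges of the second cycle at $a$. It has $k-1$ vertices and $k$ edges. The second graph is the second cycle with $a$ deleted, together with the other edge of the first cycle at $b$. It has $k-1$ vertices and $k-1$ edges. By (\ref{graph}) the product is $o(1)$. \eprf

\medskip
The rows of $K$ have $\ell^2$ norm $o(1)$, and its diagonal is zero. Hence, for $J=K^j$, $K(I-K)^{-1}$ or $A$,
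\begin{equation}\label{rows}
\|J\|_2=O(1),\qquad\max_i\sum_l|J_{il}|^2\to0,\qquad\sum_i|J_{ii}|^2\to0 .
\end{equation}

\begin{lem}\label{lmom}
Consider finitely many $C_k(z)$ with $k\ge3$, and finitely many linear or off-diagonal quadratic forms in $\ep$ whose coefficients have bounded $\ell^2$ norm.

(i) Their joint moments change by $o(1)$ if the $C_k$ are replaced by centered jointly normal variables, independent of $\ep$, with the covariances that the $C_k$ have under $\E_0$.

(ii) Suppose also that the entries of the linear forms and the row norms of the quadratic forms are $o(1)$. Then $\ep$ may further be replaced by an $N(0,P)$ vector.

(iii) As power series in $\lambda$, the determinant $\det(I+\lambda D_tG^\circ)$ and
\[
\det(I-\lambda^2K)^{-1/2}\exp\Big\{-\frac{\lambda^2}2\ep'K(I-\lambda^2K)^{-1}\ep
+\sum_{k\ge3}\frac{(-1)^{k-1}\lambda^kC_k-\lambda^{2k}\tr K^k}{k}\Big\}
\]
have coefficients with bounded moments, and corresponding coefficients differ by $o(1)$ in $L^2$.

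(iv) For $u=Ge_0$, each coefficient of $u'(I+\lambda D_tG^\circ)^{-1}D_tu$ is $o_P(1)$.
\end{lem}

\proof By (\ref{slice}) and its Gaussian analogue, it suffices to work under $\E_0$, with $T$ included among the linear forms and $N(0,I)$ in place of $N(0,P)$.

Expand a joint moment in cumulants of $\ep_1$. Each term is a sum of products of coefficient arrays, in which every index occurs in at least two arrays. By repeated Cauchy--Schwarz, such a sum is bounded by the product of their $\ell^2$ norms. It is $o(1)$ in either of the following cases.

First, suppose that an index occurs in at least three arrays, and one of these has all its slices at that index of norm $o(1)$. Fix that index, apply the bound, and sum over the index last. This covers any such index of a cycle of length at least three, by Lemma \ref{lcyc}. Under the assumption of (ii), it covers the indices of the forms too.

Second, suppose that every index of such a cycle occurs exactly twice, and that the cycle shares a nonempty proper subset of its indices with another array. Summing over that subset produces an array of norm $o(1)$, again by Lemma \ref{lcyc}.

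In the remaining terms, each cycle of length at least three is paired entirely with another of the same length. This proves (i). Under the assumption of (ii), all other indices also occur in pairs, which gives the Gaussian moments.

For (iii), expand the determinant over permutations. It equals
\[
\exp\Big\{\sum_{k\ge2}(-1)^{k-1}\lambda^kC_k/k\Big\},
\]
where each product retains only the terms with all indices distinct. Apply the same expansion to the second moment of the asserted difference, using (\ref{rows}). Distinctness forbids pairings inside such a product. Its other effects, by inclusion--exclusion, involve an index occurring at least three times, and they are negligible.

Up to $o(1)$, we may therefore make $\ep$ and the $C_k$, $k\ge3$, independent normal families, and read these products as Wick products. In that model, the Wick exponential of a centered normal variable $Y$ is $\exp(Y-\frac12\E Y^2)$. The Wick exponential of $-\frac12\lambda^2\ep'K\ep$ is
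\[
\E_\gamma\exp\{-\tfrac12\lambda^2(\ep+i\gamma)'K(\ep+i\gamma)\}
=\det(I-\lambda^2K)^{-1/2}\exp\{-\tfrac12\lambda^2\ep'K(I-\lambda^2K)^{-1}\ep\},
\]
where $\gamma\sim N(0,I)$. Together with the covariance formula of Lemma \ref{lcyc}, this proves (iii).

For (iv), multiply the series by $\det(I+\lambda D_tG^\circ)$. The product is a bordered determinant. Its coefficients are multilinear sums over one path, with a factor $u$ at each end, and disjoint cycles. The array of a path on $l$ vertices has squared norm at most
\[
C\sum_{i,j}|u_i|^2(\Lambda^{l-1})_{ij}|u_j|^2\le C\|u\|_4^4,
\]
which tends to zero by (\ref{deloc}). So these coefficients tend to zero in $L^2$. Dividing by the determinant, whose constant term is one and whose coefficients are tight, proves (iv). \eprf

\section*{References}
\small\parindent0pt\parskip3pt

Aizenman, M., Lebowitz, J. L. and Ruelle, D. (1987). \emph{Comm. Math. Phys.} 112.

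Bai, Z. D. and Silverstein, J. W. (2004). \emph{Ann. Probab.} 32.

Bordenave, C., Chafa\"\i, D. and Garc\'\i a-Zelada, D. (2022). \emph{Probab. Theory Related Fields} 182.

de Jong, P. (1990). \emph{J. Multivariate Anal.} 34.

Filmus, Y. and Mossel, E. (2019). \emph{Probab. Theory Related Fields} 175.

Haikin, M., Zamir, R. and Gavish, M. (2017). arXiv:1701.01211.

Helton, J. W., Rashidi Far, R. and Speicher, R. (2007). \emph{Int. Math. Res. Not.}

Hu, J., Li, W., Liu, Z. and Zhou, W. (2019). \emph{Ann. Statist.} 47.

Kunisky, D. (2023). arXiv:2301.09543.

Li, W. and Yao, J. (2018). \emph{J. R. Stat. Soc. Ser. B} 80.

Oliveira, R. I. (2016). \emph{Probab. Theory Related Fields} 166.

Pan, G. (2014). \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50.

Soven, P. (1967). \emph{Phys. Rev.} 156.

Yin, Y. and Zhou, W. (2026). arXiv:2605.11372.

Zheng, S. (2012). \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

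Zheng, S. and Bai, Z. D. (2013). arXiv:1305.0339.

Zheng, S., Bai, Z. D. and Yao, J. (2015). \emph{Ann. Statist.} 43; arXiv:1404.6633.

Zheng, S., Bai, Z. D. and Yao, J. (2017). \emph{Bernoulli} 23; arXiv:1405.1826.

Zhu, L.-X., Ng, K. W. and Jing, P. (2002). \emph{Statist. Sinica} 12.

\end{document}
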